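\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sol}{x^{\ast}}
\newcommand{\gs}{g^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Exact rates in norm for Bregman proximal methods]{Exact worst-case rates in norm for Bregman proximal methods:\\ Legendre exponent vs.\ condition number}
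\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast the last iterate of mirror descent, mirror-prox and optimistic mirror descent approaches a second-order sufficient solution of a possibly non-monotone variational inequality, in norm and uniformly over problem instances.
For the power regularizer with Legendre exponent $\beta\in(0,1)$ on the simplex, we compute the optimal exponent in closed form as a function of $\beta$ and of the condition number $\kappa$ at the solution.
It has a jump at $\beta=1/2$ and a corner at $\beta=\kappa/(\kappa+1)$, and between these values a larger Legendre exponent gives a faster method.
For scalar and matrix multiplicative weights, the optimal exponent of the squared distance is $2(\kappa+3)/(\kappa+1)^2$ if constants may grow polynomially with the dimension, and exactly half of that if they may depend only on the initial relative entropy, polynomially.
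The upper bounds rest on a general principle: for every regularizer, a bound on the Bregman divergence yields a bound on the squared distance that is smaller by a factor of almost $t^{1/\kappa}$.
\end{abstract}

\maketitle

\section{Introduction}

Mirror descent \cite{NY83}, mirror-prox \cite{Nem04} and optimistic mirror descent \cite{Pop80,RS13} adapt first-order iterations to the shape of a feasible set through a regularizer and its Bregman divergence $D$.
They are standard tools for the variational inequality
\begin{equation}\label{eq:VI}\tag{VI}
\text{find $\sol\in\X$ with }\ip{g(\sol)}{x-\sol}\ge0\text{ for all $x\in\X$},
\end{equation}
and their classical guarantees concern averages of the iterates.

The iterates themselves were studied by Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM21,AIMM24}.
Suppose that $\sol$ satisfies a second-order sufficient condition and that, near $\sol$,
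\begin{equation}\label{eq:Leg}
D(\sol,x)\le K\norm{x-\sol}^{2-2\beta}
\end{equation}
for some $\beta\in(0,1)$. The least such $\beta$ is the \emph{Legendre exponent}.
The main theorem of \cite{AIMM24} gives $D(\sol,x_t)=O(t^{1-1/\beta})$, which in the one-dimensional examples of that paper means $\norm{x_t-\sol}^2=O(t^{-1/\beta})$.

This does not yet tell us how many iterations suffice to bring $x_t$ within a given distance of $\sol$.
First, as noted in \cite{AIMM24}, passing from the divergence to the norm loses information in higher dimensions.
Strong convexity only gives $\norm{x_t-\sol}^2=O(t^{1-1/\beta})$, a factor $t$ short of the one-dimensional rate.
Second, \eqref{eq:Leg} is not uniform for the most common regularizers.
For the entropy on the simplex, the neighborhood where it holds shrinks with the smallest positive coordinate of $\sol$.
For the von Neumann entropy, it fails at every singular matrix.

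\para{Our contributions}
We resolve both issues, with exact exponents.
Let $\kappa=L/\mu$ be the ratio of the Lipschitz modulus of $g$ at $\sol$ to its second-order growth constant, both in the Euclidean norm.

Our first result holds for every regularizer and every compact convex domain.
It turns a bound of order $t^{-a}$ on the method's Bregman energy into a bound of order $t^{-a-1/\kappa+\eps}$ on the squared distance (Theorem~\ref{thm:general}).
Under \eqref{eq:Leg} this gives $t^{1-1/\beta-1/\kappa+\eps}$, which approaches the one-dimensional rate as $\kappa\to1$.
It also gives polynomial rates when \eqref{eq:Leg} fails for every $\beta<1$.

Our main result concerns the power regularizers on the simplex, which realize every Legendre exponent and include the Shannon and Tsallis entropies.
We show that the worst-case squared distance decays as $t^{-\rho}$, up to an arbitrarily small error in the exponent, where
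\begin{equation}\label{eq:rho}
\rho(\beta,\kappa)=\Big(\frac{1-\beta}{\beta}+\frac{2}{\kappa+1}\Big)\times
\begin{cases}
\dfrac{2\beta}{\beta+(1-\beta)\kappa}&\text{if }\dfrac12\le\beta<\dfrac{\kappa}{\kappa+1},\\[8pt]
1&\text{otherwise}
\end{cases}
\end{equation}
(Theorem~\ref{thm:exact}).
The upper bound is polynomial in the dimension and does not depend on the position of $\sol$.
The lower bound needs only $O(\log t)$ dimensions and starts from the uniform distribution.
Matrix multiplicative weights has exponent $\rho(1/2,\kappa)$ as well.
Finally, we show that the almost dimension-free guarantee of entropic methods does extend to the last iterate, with optimal exponent $(\kappa+3)/(\kappa+1)^2$ in place of the exponent $1$ obtained by averaging (Theorem~\ref{thm:free}).

Besides \cite{AIMM24}, the closest work concerns optimistic multiplicative weights in bilinear games.
There the last iterate has instance-dependent linear rates \cite{WLZL21,LBPVW26} but no uniform rate \cite{Cai24,Cai25}.
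Pauwels \cite{Pau23} showed that, for steep regularizers, conditions such as \eqref{eq:Leg} must fail somewhere unless the domain is a polytope.
For iterate convergence in minimization problems, see \cite{CFS26}.

Several of our tools have precedents.
Our potential is a Bregman--Moreau envelope \cite{BDL18}. Envelopes serve as potentials in \cite{DD19}, and moving comparison points give last-iterate bounds for subgradient methods in \cite{ZG23}.
The asymmetry of $D$ enters through a local form of the symmetry coefficient of \cite{BBT17}.
Exponents that depend on an angle parameter, obtained by tracking an error together with an accumulated sum, are familiar from weak greedy algorithms \cite{Tem00}.
The superposition of rescaled signals in our lower bound is in the spirit of the lossless S-procedure \cite{MT93}.

\section{Problem setup and preliminaries}

Throughout, $\X$ is a compact convex subset of a Euclidean space, $\sol$ solves \eqref{eq:VI}, and $\gs=g(\sol)$.
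Matrices carry the Frobenius norm.
For $\beta\in(0,1)$ we write
\[
b=(1-\beta)/\beta .
\]

\subsection{Standing assumptions}

\begin{assumption}[Regularity]\label{asm:reg}
The field $g$ is $\Lambda$-Lipschitz on $\X$, and $\norm{\gs}\le\Lambda$.
\end{assumption}

\begin{assumption}[Conditioning at the solution]\label{asm:cond}
For some $L>\mu>0$ and all $x\in\X$,
\[
\norm{g(x)-\gs}\le L\norm{x-\sol},\qquad \ip{g(x)-\gs}{x-\sol}\ge\mu\norm{x-\sol}^2 .
\]
\end{assumption}

The second inequality is the second-order condition of \cite{AIMM24}, and it does not require monotonicity.
The first holds with the global Lipschitz constant, but possibly with a smaller one.
For unconstrained minimization, this pair of conditions is studied in \cite{GIGM22}.
We rescale $g$ so that $L=1$ and $\mu=1/\kappa$, and we take $\Lambda\ge1$.
With $e=x-\sol$ and $v=g(x)-\gs$, Assumption~\ref{asm:cond} gives
\begin{equation}\label{eq:sector}
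\norm v^2+\norm e^2\le2\kappa\ip ve,\qquad\text{that is,}\qquad\norm{v\pm e}^2\le2(\kappa\pm1)\ip ve .
\end{equation}

\subsection{The methods}

A \emph{regularizer} is a continuous, $1$-strongly convex function $h\colon\X\to\R$ whose subdifferential has a continuous selection $\nabla h$ on its domain $\X_h$.
It is \emph{steep} if $\X_h$ is the relative interior of $\X$.
For $x\in\X_h$, put
\[
D(p,x)=h(p)-h(x)-\ip{\nabla h(x)}{p-x},\qquad P_x(y)=\argmin_{p\in\X}\{D(p,x)-\ip yp\}.
\]
We use the following standard facts \cite[App.~A]{AIMM24}.
The map $P_x$ is $1$-Lipschitz.
The point $x^+=P_x(y)$ lies in $\X_h$ and satisfies $\ip{\nabla h(x^+)-\nabla h(x)-y}{p-x^+}\ge0$ for all $p\in\X$, or equivalently
\begin{equation}\label{eq:three}
D(p,x^+)\le D(p,x)+\ip{y}{x^+-p}-D(x^+,x).
\end{equation}

Given a step-size $\gamma>0$ and $x_{1/2}=x_1\in\X_h$, we consider the recursion
\begin{equation}\label{eq:BPM}\tag{BPM}
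x_{t+1/2}=P_{x_t}(-\gamma g_t),\qquad x_{t+1}=P_{x_t}(-\gamma g(x_{t+1/2})).
\end{equation}
Here $g_t=0$ for mirror descent (MD), $g_t=g(x_t)$ for mirror-prox (MP), and $g_t=g(x_{t-1/2})$ for optimistic mirror descent (OMD).
All our results apply to each of the three.
We abbreviate
\begin{gather*}
e_t=x_t-\sol,\qquad v_t=g(x_t)-\gs,\qquad \pi_t=\ip{\gs}{e_t}\ge0,\\
d_t=\norm{x_{t+1}-x_t},\qquad m_t=\norm{x_t-x_{t-1/2}},
\end{gather*}
and we define the \emph{energy} of the method by
\[
E_t=D(\sol,x_t)+\psi_t,\qquad \psi_t=\gamma\pi_t+m_t^2/8 .
\]

The \emph{power regularizer} on the simplex of $\R^n$ is $h_\beta(x)=\sum_i\theta(x_i)$, where $\theta$ is continuous on $[0,\infty)$ and $\theta''(z)=z^{-2\beta}$.
Its Legendre exponent at boundary points is $\beta$, and it is steep exactly when $\beta\ge1/2$.
The case $\beta=1/2$ is the entropy.
Its matrix analogue is the von Neumann entropy $\tr(x\log x)$ on the spectraplex $\{x\succeq0:\tr x=1\}$.

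\section{Motivating examples}

This section is informal. The estimates that we need are proved in Section~\ref{sec:lower}.
Consider a single coordinate $X$ in continuous time, with solution value $\delta$:
\begin{equation}\label{eq:cell}
-\frac{d}{dt}\theta'(X)=X-\delta-F(t).
\end{equation}
The forcing $F$ stands for the influence of the other coordinates.
If the vector of all forcings has norm at most $\sqrt{1-\kappa^{-2}}\,\norm{x-\sol}$, then the field makes an angle with $x-\sol$ whose cosine is at least $1/\kappa$.
After normalizing its length, this is Assumption~\ref{asm:cond}.
So an error in one coordinate permits a forcing in another.

\begin{example}[Free decay]
If $\delta=F=0$ and $X(0)=1$, then $X(t)^2=(1+2\beta t)^{-1/\beta}$.
This is the one-dimensional rate of \cite{AIMM24}.
\end{example}

\begin{example}[Saturation]\label{ex:sat}
If $\beta\ge1/2$, a negative forcing can drive $\theta'(X)$ to a very negative value $-W$.
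Once the forcing stops, $\theta'(X)$ recovers at speed at most $\delta$, so the error stays close to $\delta$ for a time $W/\delta$.
In this state $D(\delta,X)$ is much larger than $D(X,\delta)$.
\end{example}

\begin{example}[Linear response]\label{ex:lin}
If $|F|\ll\delta$ and $X$ is near $\delta$, then \eqref{eq:cell} is nearly linear, with time constant $\delta^{-2\beta}$, and $D$ is nearly symmetric.
\end{example}

A coordinate that keeps an error $\alpha$ for a time $\ell$ holds an energy of order $\alpha^2\ell$.
Passing this energy to slower coordinates postpones its dissipation, and passing it back to faster ones produces a late burst in the distance.
When the time scale changes by a factor $R$, the least possible loss of energy turns out to be a factor $R^{1/\kappa}$ in Example~\ref{ex:sat} and $R^{2/(\kappa+1)}$ in Example~\ref{ex:lin}.
Saturation is available only while the energy exceeds $\ell^{-b}$.
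These three facts account for \eqref{eq:rho}.

\section{From Bregman rates to rates in norm}

\subsection{The envelope}

Consider the quadratic model
\[
f(p)=\ip{\gs}{p-\sol}+\tfrac12\norm{p-\sol}^2\ge\tfrac12\norm{p-\sol}^2,\qquad p\in\X,
\]
and its envelope
\[
V(x,\tau)=\min_{p\in\X}\{D(p,x)+\tau f(p)\},\qquad V_t(\tau)=V(x_t,\tau)+\psi_t .
\]
Taking $p=\sol$ on one side and using strong convexity on the other, we get
\begin{equation}\label{eq:sandwich}
\tfrac14\norm{e_t}^2\le V_t(\tau)\le E_t\qquad\text{for all }\tau\ge1 .
\end{equation}
We will let $\tau$ count down the time that remains until the iterate of interest.

\subsection{Convergence rate analysis}

\begin{theorem}\label{thm:general}
Let $0<s<1/\kappa$.
There is $\gamma_0=\gamma_0(s,\kappa,\Lambda)>0$ such that, under Assumptions~\ref{asm:reg} and~\ref{asm:cond}, for every regularizer and every $\gamma\le\gamma_0$,
\[
\norm{x_T-\sol}^2\le\frac{8E_t}{[1+\kappa\gamma(T-t)]^{s}}\qquad\text{for all }1\le t\le T .
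\]
\end{theorem}

\begin{corollary}\label{cor:general}
Let $\beta\in(0,1)$, and suppose in addition that one of the following holds:
\begin{enumerate}[\upshape(a)]
\item Inequality \eqref{eq:Leg} holds on $\X_h$. In this case, put $a^*=b$.
\item $h$ is steep, $x_1=\argmin h$, and $h(\sol)-h(x)\le K\norm{x-\sol}^{2-2\beta}$ on $\X$. In this case, put $a^*=\min\{b,1/\kappa\}$.
\end{enumerate}
Then, for every $\eps>0$ and $\gamma\le\gamma_0(\eps,\beta,\kappa,\Lambda)$,
\[
\norm{x_t-\sol}^2\le C(E_1+K^{1/\beta})\,t^{-a^*-1/\kappa+\eps},
\]
where $C$ depends only on $\eps,\beta,\kappa,\Lambda,\gamma$.
\end{corollary}

\begin{remark}
Case (b) asks only for H\"older continuity of $h$.
It covers the Hellinger regularizer on the ball, which is the example in \cite{AIMM24} where \eqref{eq:Leg} fails.
\end{remark}

\begin{remark}
The proofs use Assumption~\ref{asm:cond} and \eqref{eq:Leg} only at the points $x_t$.
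They therefore apply to local solutions whenever the iterates stay in a neighborhood where these hold.
\end{remark}

\subsection{Proofs of Theorem~\ref{thm:general} and Corollary~\ref{cor:general}}

We first reduce the three methods to one inequality.
In this subsection, constants do not depend on $\gamma$, $h$ or $\X$.

\begin{lemma}\label{lem:energy}
If $\gamma\Lambda\le1/400$, then $\norm{x_{t+1/2}-x_t}\le2(d_t+m_t)$ and, for all $p\in\X$,
\begin{multline}\label{eq:energy}
D(p,x_{t+1})+\psi_{t+1}\le D(p,x_t)+\psi_t-\gamma\ip{g(x_t)}{x_t-p}\\
-\tfrac1{32}(d_t^2+m_t^2)+C_0\gamma^2(\norm{e_t}^2+\norm{p-\sol}^2),
\end{multline}
where $C_0$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
For MD, $m_{t+1}=d_t$.
For MP and OMD, the Lipschitz continuity of $P_{x_t}$ and $g$ gives $m_{t+1}\le\gamma\Lambda(m_{t+1}+d_t+m_t)$.
In all cases $m_{t+1}\le d_t+m_t/2$.
This proves the first claim, and it gives $m_{t+1}^2/8\le d_t^2/4+m_t^2/16$.

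By \eqref{eq:three}, $D(p,x_{t+1})\le D(p,x_t)-\gamma\ip{g(x_{t+1/2})}{x_{t+1}-p}-d_t^2/2$.
The inner product equals
\[
\ip{g(x_t)}{x_t-p}+\pi_{t+1}-\pi_t+\ip{v_t}{x_{t+1}-x_t}+\ip{g(x_{t+1/2})-g(x_t)}{x_{t+1}-p}.
\]
The last two terms have total size at most $3\Lambda(d_t+m_t)(d_t+\norm{e_t}+\norm{p-\sol})$.
By Young's inequality, $\gamma$ times this is at most $\frac1{32}(d_t^2+m_t^2)+C_0\gamma^2(\norm{e_t}^2+\norm{p-\sol}^2)$.
Adding these estimates proves \eqref{eq:energy}.
\end{proof}

Taking $p=\sol$ and $\gamma$ small, we obtain
\begin{equation}\label{eq:descent}
E_{t+1}\le E_t-\frac{\gamma}{2\kappa}\norm{e_t}^2-\frac14\psi_t .
\end{equation}

The decay of the envelope depends on how symmetric $D$ is.
Let $p$ be the minimizer defining $V(x,\tau)$.
We call the pair $(x,\tau)$ \emph{$(\vartheta,\eta)$-balanced} if
\begin{equation}\label{eq:bal}
D(p,x)\le(\vartheta+\eta)[D(p,x)+D(x,p)]+\eta\tau(\norm{x-\sol}^2+\norm{p-\sol}^2).
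\end{equation}
Every pair is $(1,0)$-balanced, and a symmetric divergence corresponds to $\vartheta=1/2$.

\begin{proposition}\label{prop:env}
Let $\vartheta\in\{1/2,1\}$, $k=\kappa-1+1/\vartheta$ and $0<s<1/(\vartheta k)$.
There are $\eta,\gamma_0>0$, depending only on $s,\kappa,\Lambda$, such that the following holds for $\gamma\le\gamma_0$.
Let $\tau_t=\sigma+k\gamma(t_1-t)$ with $\sigma\ge1$.
If $t<t_1$ and $(x_t,\tau_t)$ is $(\vartheta,\eta)$-balanced, then
\begin{equation}\label{eq:step}
V_{t+1}(\tau_{t+1})\le(1-sk\gamma/\tau_t)\,V_t(\tau_t).
\end{equation}
If this is the case for all $t_0\le t<t_1$, then $V_{t_1}(\sigma)\le2(\sigma/\tau_{t_0})^sV_{t_0}(\tau_{t_0})$.
\end{proposition}

The threshold $1/(\vartheta k)$ equals $1/\kappa$ for $\vartheta=1$ and $2/(\kappa+1)$ for $\vartheta=1/2$.

\begin{proof}
We drop the index $t$.
Let $p$ be the minimizer for $(x,\tau)$, and put
\[
u=p-\sol,\qquad S=D(p,x)+D(x,p),\qquad\Delta=\ip{g(x)}{x-p}+kf(p).
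\]
Using the same $p$ at time $t+1$, Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:dec}
V_{t+1}(\tau_{t+1})\le V_t(\tau_t)-\gamma\Delta-\tfrac1{32}m^2+C_0\gamma^2(\norm e^2+\norm u^2).
\end{equation}

Optimality means that $p=P_x(-\tau\nabla f(p))$.
So \eqref{eq:three}, with reference point $x$, yields $S\le\tau\ip{\nabla f(p)}{x-p}$.
By \eqref{eq:sector}, $\ip u{v+e}\le\ip ve+\frac{\kappa+1}2\norm u^2$, and therefore
\[
\ip{g(x)-\nabla f(p)}{x-p}=\ip{v-u}{e-u}\ge-\tfrac{\kappa-1}{2}\norm u^2\ge-(\kappa-1)f(p).
\]
Together, these give the key estimate
\begin{equation}\label{eq:key}
\Delta\ge S/\tau+f(p)/\vartheta .
\end{equation}
In particular $\norm u^2\le2\Delta$.
Since $k\ge\kappa$ and $\ip{\gs}u\ge0$, we also have
\[
\Delta\ge\pi+\ip ve-\ip vu+\tfrac\kappa2\norm u^2\ge\pi+\ip ve-\tfrac1{2\kappa}\norm v^2\ge\pi+\tfrac1{2\kappa}\norm e^2 .
\]
Hence $\pi\le\Delta$ and $\norm e^2+\norm u^2\le4\kappa\Delta$.
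Now \eqref{eq:bal}, \eqref{eq:key} and $\tau\ge1$ imply
\[
V_t(\tau_t)\le(\vartheta+5\kappa\eta+\gamma)\tau\Delta+m^2/8,
\]
while the decrease in \eqref{eq:dec} is at least $\gamma(1-4\kappa C_0\gamma)\Delta+m^2/32$.
As $sk\vartheta<1$, this proves \eqref{eq:step} for small $\eta$ and $\gamma$.
The last claim follows from $\sum_{t=t_0}^{t_1-1}k\gamma/\tau_t\ge\log(\tau_{t_0}/(2\sigma))$, which holds when $k\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Apply Proposition~\ref{prop:env} with $\vartheta=\sigma=1$ and $t_1=T$, and use \eqref{eq:sandwich}.
\end{proof}

Corollary~\ref{cor:general} follows from Theorem~\ref{thm:general} with $t=\lceil T/2\rceil$ and the next estimate.
In case (a), this estimate is essentially that of \cite{AIMM24}.

\begin{proposition}\label{prop:decay}
In either case of Corollary~\ref{cor:general}, let $0<a<a^*$ and let $\gamma$ be small enough.
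Then $E_t\le C(E_1+K^{1/\beta})[1+\gamma(t-1)]^{-a}$.
\end{proposition}

\begin{proof}
Here let $\tau_t=1+\gamma(t-1)$.
We find $\Phi_t\ge E_t$ with $\Phi_1=E_1$ and
\begin{equation}\label{eq:rec}
\Phi_{t+1}\le(1-a\gamma/\tau_t)\Phi_t+C\gamma K^{1/\beta}\tau_t^{-1-b}.
\end{equation}
Multiplying by $\tau_{t+1}^a$ and summing then proves the claim, because $\tau_{t+1}^a(1-a\gamma/\tau_t)\le\tau_t^a$ and $a<b$.
We will use Young's inequality in the form
\begin{equation}\label{eq:young}
Kr^{2-2\beta}\le\eta\tau r^2+K^{1/\beta}(\eta\tau)^{-b}.
\end{equation}

In case (a), take $\Phi_t=E_t$, and combine \eqref{eq:Leg}, \eqref{eq:descent} and \eqref{eq:young} with $\eta=1/(2\kappa a)$.

In case (b), put
\[
\tilde v_t=g(x_{t+1/2})-\gs,\qquad w_t=\frac{\gamma}{\tau_t}\sum_{j<t}\tilde v_j,\qquad\Phi_t=E_t+\frac{\tau_t}{2\kappa}\norm{w_t}^2 .
\]
By steepness, $\nabla h(x_t)+\gamma\sum_{j<t}g(x_{j+1/2})$ is orthogonal to $\X-\X$.
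Dropping the index $t$, we get
\[
D(\sol,x)=h(\sol)-h(x)-\tau\ip we-\gamma(t-1)\pi\le K\norm e^{2-2\beta}-\tau\ip we .
\]
Let $\Delta=\ip ve-\frac1\kappa\ip wv+\frac1{2\kappa}\norm w^2$.
By \eqref{eq:sector}, $2\kappa\Delta\ge\norm e^2+\norm{w-v}^2$, so $\norm e^2+\norm w^2\le6\kappa\Delta$.
By \eqref{eq:sector} again,
\[
\kappa\Delta+\ip we-\tfrac1{2\kappa}\norm w^2=\kappa\ip ve-\ip w{v-e}+\tfrac{\kappa-1}{2\kappa}\norm w^2\ge0 .
\]
With \eqref{eq:young}, this shows that
\begin{equation}\label{eq:Phi}
\Phi_t\le\kappa(1+2\eta)\tau\Delta+\psi_t+K^{1/\beta}(\eta\tau)^{-b}.
\end{equation}
On the other hand,
\[
\tau_{t+1}\norm{w_{t+1}}^2=\frac{\norm{\tau w+\gamma\tilde v}^2}{\tau+\gamma}\le\tau\norm w^2+\gamma(2\ip w{\tilde v}-\norm w^2)+\gamma^2\norm{w-\tilde v}^2,
\]
and $\norm{\tilde v-v}\le2\Lambda(d+m)$.
Add $1/(2\kappa)$ times this inequality to \eqref{eq:energy} with $p=\sol$, and absorb the terms in $\tilde v-v$ by Young's inequality.
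This gives $\Phi_{t+1}\le\Phi_t-\gamma(1-C\gamma)\Delta-\psi_t/8$.
Since $a\kappa<1$, \eqref{eq:rec} follows from \eqref{eq:Phi} for small $\eta$ and $\gamma$.
\end{proof}

\section{Exact rates on the simplex and the spectraplex}

\subsection{Convergence rate analysis}

Below, a \emph{problem} is a field satisfying Assumptions~\ref{asm:reg} and~\ref{asm:cond} with $L=1$ and $\mu=1/\kappa$.
The exponent $\rho$ is given by \eqref{eq:rho}.

\begin{theorem}\label{thm:exact}
Let $\beta\in(0,1)$, $\kappa>1$ and $\eps>0$.
Run any of the three methods on the simplex of $\R^n$ with regularizer $h_\beta$, starting from the uniform distribution.
\begin{enumerate}[\upshape(a)]
\item For every $\Lambda$ and every $\gamma\le\gamma_0(\eps,\beta,\kappa,\Lambda)$, there is $C$ such that
\[
\norm{x_t-\sol}^2\le Cn^{C}\,t^{-\rho(\beta,\kappa)+\eps}
\]
for all $n$, all problems and all $t$.
\item There is $\Lambda=\Lambda(\eps,\beta,\kappa)$ such that, for every $\gamma>0$ and infinitely many $t$, some problem with $n=O(\log t)$ has
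\[
\norm{x_t-\sol}^2\ge t^{-\rho(\beta,\kappa)-\eps}.
\]
\end{enumerate}
Both statements also hold for the von Neumann entropy on the $n\times n$ spectraplex, starting from $I/n$, with exponent $\rho(1/2,\kappa)=2(\kappa+3)/(\kappa+1)^2$.
\end{theorem}

\begin{theorem}\label{thm:free}
Consider the entropy on the simplex or the von Neumann entropy on the spectraplex, with any starting point in $\X_h$.
Let $\rho_0=(\kappa+3)/(\kappa+1)^2$ and $\eps>0$.
\begin{enumerate}[\upshape(a)]
\item For every $\Lambda$ and every $\gamma\le\gamma_0(\eps,\kappa,\Lambda)$, there is $C$ such that, in every dimension and for all problems,
\[
\norm{x_t-\sol}^2\le C\,[1+D(\sol,x_1)]^2\,t^{-\rho_0+\eps}.
\]
\item There is $\Lambda=\Lambda(\eps,\kappa)$ such that, for every $\gamma>0$ and infinitely many $t$, some problem and some starting point with $D(\sol,x_1)=O(\log t)$ have $\norm{x_t-\sol}^2\ge t^{-\rho_0-\eps}$.
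\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Regularizer&Range&One-dimensional exponent&Worst-case exponent $\rho$\\
\midrule
Non-steep power&$\beta<\frac12$&$1/\beta$&$\frac1\beta-\frac{\kappa-1}{\kappa+1}$\\
Entropy&$\beta=\frac12$&$2$&$\frac{2(\kappa+3)}{(\kappa+1)^2}$\\
Tsallis&$\frac12<\beta<\frac\kappa{\kappa+1}$&$1/\beta$&$\frac{2}{\kappa+1}\big(1+\frac1{\beta+(1-\beta)\kappa}\big)$\\
Tsallis&$\beta\ge\frac\kappa{\kappa+1}$&$1/\beta$&$\frac1\beta-\frac{\kappa-1}{\kappa+1}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Decay exponents of $\norm{x_t-\sol}^2$.}
\end{table}

\begin{remark}[Dependence on the regularizer]
The exponent $\rho$ tends to $1/\beta$ as $\kappa\to1$ and is strictly smaller for every $\kappa>1$.
When $\beta$ reaches $1/2$ from below, it drops by a factor $(\kappa+1)/2$.
It then increases until $\beta=\kappa/(\kappa+1)$, which is the best steep choice.
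\end{remark}

\begin{remark}[Dependence on the dimension]
From the uniform starting point, $D(\sol,x_1)\le\log n$, so Theorem~\ref{thm:free}(a) is almost dimension-free.
For comparison, \eqref{eq:descent} shows that the averaged iterate has squared error $O(t^{-1}\log n)$.
\end{remark}

\begin{remark}[Fixed instances]
The problems in the lower bounds depend on $t$, as is usual for worst-case bounds.
They do not contradict the asymptotic rates of \cite{AIMM24}, whose constants depend on the instance.
\end{remark}

\subsection{Proof of the upper bounds}

Once the envelope falls below the level $\tau^{-b}$, the divergence is balanced and Proposition~\ref{prop:env} gives the faster decay.

\begin{lemma}\label{lem:bal}
Let $\eta\in(0,1)$.
For the regularizer $h_\beta$, there are $c,C>0$ depending only on $\eta$ and $\beta$ such that $(x,\tau)$ is $(1/2,\eta)$-balanced whenever $\tau\ge1$ and $V(x,\tau)\le cn^{-C}\tau^{-b}$.
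For the entropy and the von Neumann entropy, $V(x,\tau)\le c/\tau$ suffices.
\end{lemma}

\begin{proof}
Write $V=V(x,\tau)$, let $p$ be the minimizer, and put $u=p-\sol$ and $e=x-\sol$.

\para{Case 1: power regularizers}
Choose $j$ with $\sol_j\ge1/n$.
Then $\gs_j\le\gs_i$ for all $i$, since $\sol$ solves \eqref{eq:VI}.
As $\norm u$ and $\norm{x-p}$ are at most $\sqrt{2V}$, we may assume that $x_j,p_j\ge1/(2n)$.
Coordinate $i$ contributes
\[
D_i=\int_{x_i}^{p_i}(p_i-z)\theta''(z)\,dz\qquad\text{and}\qquad S_i=(p_i-x_i)(\theta'(p_i)-\theta'(x_i))
\]
to $D(p,x)$ and to $D(p,x)+D(x,p)$, respectively.
If $p_i\le x_i$, then $D_i\le S_i/2$, because $\theta''$ is decreasing.
If $x_i<p_i\le(1+\eta/2)x_i$, then $D_i\le\frac12(1+\eta/2)^2S_i\le(\frac12+\eta)S_i$.

For each remaining $i$, we have $V\ge D_i\ge\frac12(p_i-x_i)^2p_i^{-2\beta}\ge c'p_i^{2-2\beta}$, so $p_i^{2\beta}\le C'V^{1/b}$.
Moving mass from $p_i$ to $p_j$ is feasible, so the optimality of $p$ gives
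\[
0\le\theta'(p_i)-\theta'(x_i)\le\theta'(p_j)-\theta'(x_j)+\tau(u_j-u_i)\le6n^2\tau(\norm e+\norm u).
\]
Since $D_i\le S_i\le p_i^{2\beta}(\theta'(p_i)-\theta'(x_i))^2$, these coordinates contribute at most $C''n^5V^{1/b}\tau^2(\norm e^2+\norm u^2)$ in total.
This proves \eqref{eq:bal} for suitable $c$ and $C$.

\para{Case 2: entropies}
We treat matrices, the simplex being the diagonal case.
Adding a multiple of $I$ to $\gs$ does not change $f$ on $\X$, so assume that $\gs\succeq0$ and $\ip{\gs}{\sol}=0$.
Optimality gives $Z:=\log x-\log p=\tau(\gs+u)-\lambda I$ for some $\lambda\in\R$.
Pairing with $p$, we find
\[
\lambda=D(p,x)+\tau\ip{\gs}u+\tau\ip up\le V+\tau\norm u .
\]
Since $\tau\norm u\le\sqrt{2\tau V}$, it follows that $Z\succeq-\eta I$ if $c$ is small.

Stahl's theorem \cite{Sta13} states that, for Hermitian $H$ and $Z$, one has $\tr e^{H+yZ}=\int e^{yz}\,d\nu(z)$ for a positive measure $\nu$ supported in the convex hull of the spectrum of $Z$.
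Let $\phi(y)=\tr e^{\log p+yZ}$.
Then $\phi(0)=\phi(1)=1$, $\phi'(0)=-D(p,x)$ and $\phi'(1)=D(x,p)$, so
\[
D(p,x)=\int_0^1(1-y)\phi''(y)\,dy,\qquad D(x,p)=\int_0^1y\,\phi''(y)\,dy .
\]
For $z\ge-\eta$, we have $\int_0^1(1-y)e^{yz}dy\le e^\eta\int_0^1ye^{yz}dy$.
Hence $D(p,x)\le e^\eta D(x,p)$, which implies \eqref{eq:bal}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact}(a) and~\ref{thm:free}(a)]
Fix positive $s_1<1/\kappa$ and $s_2<2/(\kappa+1)$.
Constants may now depend on $\gamma$.
Let $1\le J\le T/8$ be an integer and let $\sigma=1+(\kappa+1)\gamma J$.
Proposition~\ref{prop:env} with $\vartheta=1$, $t_0=\lceil T/2\rceil$ and $t_1=T-J$ gives
\begin{equation}\label{eq:stage1}
V_{T-J}(\sigma)\le CE_{\lceil T/2\rceil}(J/T)^{s_1}.
\end{equation}
Suppose that the right side is below the threshold of Lemma~\ref{lem:bal} at $\tau=\sigma$.
Apply Proposition~\ref{prop:env} with $\vartheta=1/2$ and $\tau_t=1+(\kappa+1)\gamma(T-t)$, for $T-J\le t<T$.
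By induction, $V_t(\tau_t)$ decreases while the threshold increases, so every pair $(x_t,\tau_t)$ is balanced.
Therefore
\begin{equation}\label{eq:stage2}
\norm{e_T}^2\le4V_T(1)\le CJ^{-b-s_2}.
\end{equation}

For Theorem~\ref{thm:exact}, we bound the energy by Proposition~\ref{prop:decay}, with $K=O(n)$ and $E_1=O(n)$.
If $\beta<1/2$, then $\theta'$ is $(1-2\beta)$-H\"older and case (a) applies.
If $\beta>1/2$, then $\theta$ is $(2-2\beta)$-H\"older on $[0,1]$ and case (b) applies.
For the two entropies, case (b) applies with any parameter larger than $1/2$, using Weyl's eigenvalue inequality in the matrix case.
Thus $E_t\le Cn^Ct^{-a}$ for every $a\in(0,a^*)$, where $a^*=b$ if $\beta<1/2$ and $a^*=\min\{b,1/\kappa\}$ otherwise.

By \eqref{eq:stage1}, we may then take $J=\lfloor c\,n^{-C}T^{(a+s_1)/(b+s_1)}\rfloor$, which is at most $T/8$.
If $J=0$, then $T$ is polynomial in $n$ and the claim is trivial.
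Otherwise, \eqref{eq:stage2} gives the exponent
\[
\frac{(a+s_1)(b+s_2)}{b+s_1},
\]
which tends to $\rho(\beta,\kappa)$ as $(a,s_1,s_2)\to(a^*,1/\kappa,2/(\kappa+1))$.

For Theorem~\ref{thm:free}, we have $b=1$, and \eqref{eq:descent} gives $E_t\le\bar E:=1+D(\sol,x_1)$.
Take $J=\lfloor c(T^{s_1}/\bar E)^{1/(1+s_1)}\rfloor$.
Then $\norm{e_T}^2\le C(\bar E\,T^{-s_1})^{(1+s_2)/(1+s_1)}$, by \eqref{eq:stage2} if $J\ge1$ and trivially if $J=0$.
The outer exponent is at most $2$, and $s_1(1+s_2)/(1+s_1)\to\rho_0$.
\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower}

We build a continuous path out of solutions of \eqref{eq:cell}, and then a Lipschitz field on which \eqref{eq:BPM} follows this path exactly.
Fix
\[
1<\kappa_0<\kappa,\qquad q=\sqrt{1-\kappa_0^{-2}},\qquad\frac1{\kappa_0}<s_1<1,\qquad\frac2{\kappa_0+1}<s_2<1 .
\]
In this subsection, $t\in[0,T]$ is continuous time, $T$ is large, and constants do not depend on $T$.

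A \emph{cell} is a solution of \eqref{eq:cell} with $X(0)=1$ and target $\delta\in[0,1]$.
The \emph{surplus} of a group of coordinates is the sum of $q^2(X-\delta)^2-F^2$ over the group.
Our aim is to keep the total surplus nonnegative.
We use three types of cell, each with a time scale $\ell\ge1$ and an amplitude $\alpha$.
They depend on profiles $\varphi_i$ and a large constant $A$:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccll}
\toprule
Type $i$&Time $\tau$&Weight $\nu_i$&Forcing $F$&Requirements\\
\midrule
1&$t$&$s_1$&$-\alpha\varphi_1(\tau/\ell)$&$\beta\ge\frac12$, $\alpha=\delta$, $\ell\delta^{2\beta}\ge A$\\
2&$T-t$&$-s_1$&$-\alpha\varphi_2(\tau/\ell)$&$\beta\ge\frac12$, $\alpha=\delta$, $\ell\delta^{2\beta}\ge A$, $\ell\le T/A$\\
3&$T-t$&$-s_2$&$\phantom{-}\alpha\varphi_3(\tau/\ell)$&$\alpha\le\delta/A$, $\ell\delta^{2\beta}=1$, $\ell\le T/A$\\
\bottomrule
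\end{tabular}
\end{center}

\begin{lemma}\label{lem:cells}
There are $B>1$, $A\ge2B$, smooth functions $\varphi_i$ and piecewise continuous functions $\chi_i\ge0$, all supported in $[1/B,B]$, such that
\begin{equation}\label{eq:gain}
\int_0^\infty\xi^{\nu_i}\big[q^2\chi_i(\xi)^2-\varphi_i(\xi)^2\big]\,d\xi>0,
\end{equation}
and every cell of type $i$ satisfies $|X-\delta|\ge\alpha\chi_i(\tau/\ell)$ on $[0,T]$.
Moreover, $0<X\le1$ for types 1 and 2, while $\delta/2\le X\le2$ and $|F|\le\delta/2$ for type 3.
\end{lemma}

\begin{proof}
\emph{Types 1 and 2.}
Start from $\bar\chi=1$, $\bar\varphi_1=(1-s_1)\xi^{-s_1}$ and $\bar\varphi_2=(1+s_1)\xi^{s_1}$ on $(0,1)$, extended by zero.
For these, the integral \eqref{eq:gain} equals $(s_1^2-\kappa_0^{-2})/(1\pm s_1)>0$.
Take $\chi_i=(1-\epsilon)\mathbf 1_{I}$ with $I=[\epsilon,1-\epsilon]$.
Take $\varphi_i$ smooth and compactly supported in $(0,1)$, with $0\le\varphi_i\le\bar\varphi_i$ and $\varphi_i=\bar\varphi_i$ on $[\epsilon',1-\epsilon']$.
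Then \eqref{eq:gain} holds if $\epsilon$ is small.
For $\xi\in(0,1)$,
\[
\int_0^\xi(\bar\varphi_1-1)=\xi^{1-s_1}-\xi>0,\qquad\int_\xi^1(\bar\varphi_2-1)=\xi-\xi^{1+s_1}>0 .
\]
So, for small $\epsilon'<\epsilon$, both $\int_{\epsilon'}^\xi(\varphi_1-1)$ and $\int_\xi^{1-\epsilon'}(\varphi_2-1)$ are at least some $c>0$ on $I$.

In the time variable $t/\ell$, the ratio $Y=X/\delta$ solves
\[
Y^{-2\beta}Y'=-A'(Y-1+\varphi_i),\qquad A'=\ell\delta^{2\beta}\ge A .
\]
It stays positive because $\theta'(0^+)=-\infty$, and $X\le1$ because $F\le0$.
Since $\int_2^\infty y^{-2\beta}(y-1)^{-1}dy<\infty$, we have $Y\le2$ from time $C/A'$ on, whatever the initial value.
For large $A$, this includes the time when $\tau/\ell$ equals $\epsilon'$ (type 1) or $1-\epsilon'$ (type 2).
Integrating $(\theta'(Y))'\le-A'(\varphi_i-1)$ from that time gives $\theta'(Y)\le\theta'(2)-cA$ whenever $\tau/\ell\in I$.
Thus $Y\le\epsilon$ there, if $A$ is large.

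\emph{Type 3.}
Let $\bar\chi(\xi)=(1+(\kappa_0+1)\xi/\kappa_0)e^{-\xi/\kappa_0}$ and $\bar\varphi=\bar\chi-\bar\chi'$.
This pair satisfies \eqref{eq:gain}, by the calculation in Appendix~\ref{app:calc}.
Multiply $\bar\chi$ by a smooth cutoff at a large value of $\xi$, and call the result $U$.
Let $\chi_3=(U-\epsilon)_+\mathbf 1_{[\epsilon,\infty)}$.
Let $\varphi_3$ be $U-U'$ times a smooth cutoff that vanishes near $0$ and equals $1$ on $[\epsilon,\infty)$.
By dominated convergence, \eqref{eq:gain} persists if the first cutoff is far enough out and $\epsilon$ is small.

For large $A$ we have $|F|\le\delta/2$, and hence $\delta/2\le X\le2$.
Also, $X\ge\delta$ when the forcing begins.
By comparison, $X\ge\delta+\alpha\tilde U(\tau/\ell)$, where $\tilde U$ vanishes for large $\xi$ and solves
\[
(1+\alpha\tilde U/\delta)^{-2\beta}\,\tilde U'=\tilde U-\varphi_3 .
\]
As $\alpha/\delta\to0$, we have $\tilde U\to U$ uniformly on $[\epsilon,\infty)$.
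The claim follows for large $A$.
\end{proof}

We now combine cells at many scales.

\begin{proposition}\label{prop:path}
For large $T$, there are a path $X\colon[0,T-B]\to(0,2]^m$ and a target $X^*\in[0,1]^m$, with $m=O(\log T)$ and $X(0)=(1,\dots,1)$, such that the following holds.
With $e=X-X^*$, $r=\norm e>0$ and $v=-\frac d{dt}\theta'(X)$, the functions $v$ and $\dot e$ are Lipschitz, and
\begin{equation}\label{eq:path}
\norm{v-e}\le qr,\qquad\norm{\dot e}+\norm{\ddot e}+\norm{\dot v}\le Cr\ \text{ a.e.},\qquad r(T-B)^2\ge cT^{-\rho'} .
\end{equation}
Here one may take:
\begin{enumerate}[\upshape(i)]
\item $\rho'=b+s_2$, for every $\beta$;
\item $\rho'=2s_1(b+s_2)/(b+s_1)$, if $\beta\ge1/2$ and $s_1<b$;
\item $\rho'=s_1(1+s_2)/(1+s_1)$, if $\beta=1/2$ and we allow $O(T)$ further coordinates. These coordinates and their targets lie in $[1/(2T),2/T]$, and their entries of $e$ sum to zero.
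\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: Trains of cells.}
Fix $\lambda>1$ close to $1$.
A \emph{train} of type $i$, with level $P$ and range $[\ell_-,\ell_+]$, has one cell of type $i$ for each $\ell\in\lambda^{\mathbb Z}\cap[\ell_-,\ell_+]$, with $\alpha^2=P\ell^{-1-\nu_i}$.
Put $R^2=P\tau^{-1-\nu_i}$.
By Lemma~\ref{lem:cells}, the surplus of the train is at least
\[
R^2\sum_\ell(\tau/\ell)^{1+\nu_i}\big[q^2\chi_i^2-\varphi_i^2\big](\tau/\ell).
\]
When $\tau\in[B\ell_-,\ell_+/B]$, which we call the \emph{bulk}, this sum is $1/\log\lambda$ times a complete Riemann sum for \eqref{eq:gain} in the variable $\log\xi$.
So, for $\lambda$ close enough to $1$, the surplus is at least $cR^2$ throughout the bulk.

The bulk is preceded by a \emph{warm-up}: $\tau\in[\ell_-/B,B\ell_-]$ for type 1, and $\tau\in[\ell_+/B,B\ell_+]$ for types 2 and 3.
Before the warm-up, the forcing vanishes.
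Only boundedly many cells are forced at any time, so the forcing of the train satisfies $\norm F^2+\norm{\dot F}^2\le CR^2$.
The constants $c$ and $C$ do not depend on $P$ or $\ell_\pm$.
We will arrange that, during each warm-up, another group has surplus at least this $CR^2$.

\para{Step 2: Assembly}
A cell with $\delta=F=0$ has surplus $q^2(1+2\beta t)^{-1-b}$. We call it a \emph{source}.
Below, $c_2$ and $c_3$ are small constants, chosen in this order.

For (i), take one source and a train of type 3 with range $[1,T/A]$ and level $P_3=c_3T^{-b-s_2}$.
Its cells are admissible, since $\alpha^2/\delta^2=P_3\ell^{b+s_2}\le c_3$.
During the warm-up, $R^2=O(c_3T^{-1-b})$, which the source covers.

For (ii), take three trains and some sources.
\begin{itemize}
\item The first train has type 1, level $1$ and range $[\ell_0,BT]$.
Here $\ell\delta^{2\beta}=\ell^{\beta(b-s_1)}\ge A$ if the constant $\ell_0$ is large.
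Its warm-up takes place at bounded times, so a bounded number of sources covers it.
Its bulk lasts until time $T$.
\item The second has type 2, level $P_2=c_2T^{-2s_1}$ and range $[\sigma,T/A]$, where $\sigma$ is defined by $P_2\sigma^{b+s_1}=A^{1/\beta}$.
Then $1\ll\sigma\ll T$, and $\ell\delta^{2\beta}=(P_2\ell^{b+s_1})^\beta\ge A$.
During its warm-up, $t\ge T/2$ and $R^2=O(c_2T^{-1-s_1})$, which the first train covers.
\item The third has type 3, level $P_3=c_3\sigma^{-b-s_2}$ and range $[1,B^2\sigma]$.
Its cells are admissible as in (i).
Its warm-up is $\tau\in[B\sigma,B^3\sigma]$, where $R^2=O(c_3\sigma^{-1-b})$.
This lies in the bulk of the second train, whose surplus there is at least $c\sigma^{-1-b}$.
\end{itemize}
The bulk of the second train ends at time $t_*=T-B\sigma$.
From then on, we replace its forcing by $\exp(-2(t-t_*))F(t_*)$.
On the coordinates of this train, $\norm F\le q\norm e$ at time $t_*$, and $\norm{\dot e}\le\norm e+\norm F$.
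So $\norm e$ decays no faster than $\norm F$, and the surplus of the train remains nonnegative.

For (iii), replace the sources and the first train by $\lceil T\rceil$ pairs of coordinates $X_\pm=(1\pm y)/T$, with target $1/T$ and $y=\frac q4\exp(-t/T)$.
These solve \eqref{eq:cell} with $F=\pm\frac{y}{1\pm y}(X_\pm-1/T)$, so their total surplus is at least $c/T$.
Now take the second and third trains as in (ii), but with $P_2=c_2T^{-s_1}$.

\para{Step 3: Verification}
In each case the total surplus is nonnegative, so $\norm{v-e}=\norm F\le qr$.
The final time $T-B$ lies in the bulk of the train of type 3.
Hence $r(T-B)^2\ge cP_3$, which gives the stated values of $\rho'$.

The surplus of any group is at most $r^2$, so $R\le Cr$ in each warm-up and each bulk.
Therefore $\norm{\dot F}\le Cr$. This also holds for the decaying forcing and for the pairs in (iii).
Next, $\dot e_i=-X_i^{2\beta}v_i$ and $\dot v=\dot e-\dot F$, which bounds $\dot e$ and $\dot v$.
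Finally,
\[
\ddot e_i=-X_i^{2\beta}\dot v_i+2\beta X_i^{4\beta-1}v_i^2 ,
\]
and $X_i^{4\beta-1}|v_i|$ is bounded.
For $\beta\ge1/2$, this is because $X_i$ and $v_i$ are bounded.
For $\beta<1/2$, only sources and cells of type 3 occur, and for these $|v_i|\le4X_i$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exact}(b) and~\ref{thm:free}(b)]
Start from a path of Proposition~\ref{prop:path}.

\para{Step 1: Recording time and fixing the total mass}
Let $d=\lceil C\log T\rceil$ with $C$ large, so that $r=O(\sqrt d)$.
Let $\phi(t)\in\R^{2d}$ be the curve of Lemma~\ref{lem:clock} in Appendix~\ref{app:aux}, and let $\eta>0$ be a small constant.
Append $2d$ coordinates whose deviation from their target is $\eta r(t)\phi(t)$.
Let $\Sigma(t)$ be the sum of all deviations so far.
Append $M=\lceil d/\eta^2\rceil$ more coordinates, each with deviation $-\Sigma(t)/M$.
Choose the targets so that all new coordinates start at $1$.

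By \eqref{eq:path}, $|\dot r|+|\ddot r|\le Cr$, and $\Sigma,\dot\Sigma,\ddot\Sigma$ are $O(\sqrt d\,r)$.
So the vector of new deviations and its first two derivatives have norm $O(\eta r)$ and entries $O(\eta)$.
In particular, the new coordinates and their targets lie in $[1/2,2]$.
We keep the notation $X,e,r,v$ for the enlarged path.
It has constant total mass $N\asymp\log T$, equal to that of its target.
For small $\eta$, it satisfies $\norm{v-e}\le q_1r$ with $\sqrt{1-q_1^2}>1/\kappa$, as well as
\begin{equation}\label{eq:sep}
\norm{\dot e}+\norm{\dot v}\le Cr,\qquad\norm{X(t)-X(t')}\ge c\,(r(t)+r(t'))\min\{1,|t-t'|\}.
\end{equation}

\para{Step 2: Normalizing the speed}
We have $\ip ve\ge\sqrt{1-q_1^2}\,\norm v\,r$.
The ratio $\norm v/r$ is Lipschitz and lies in $[1-q_1,2]$.
We may thus change the time variable so that this ratio is a constant slightly below $1$.
This preserves \eqref{eq:sep} and changes the duration by a bounded factor.
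Afterwards, for a constant $\epsilon_0>0$,
\begin{equation}\label{eq:margin}
\norm v\le(1-\epsilon_0)r,\qquad\ip ve\ge(1/\kappa+\epsilon_0)r^2 .
\end{equation}

\para{Step 3: Discretization}
Let $\hat\gamma=\gamma N^{-2\beta}$, which tends to $0$ as $T\to\infty$.
Put
\[
\sol=\frac{X^*}N,\qquad x_j=\frac{X((j-1)\hat\gamma)}{N},\qquad G_j=\frac1{N\hat\gamma}\int_{(j-1)\hat\gamma}^{j\hat\gamma}v(t)\,dt,\qquad r_j=\norm{x_j-\sol}.
\]
The points $x_j$ lie in the simplex.
Since $\theta'(z/N)-N^{2\beta-1}\theta'(z)$ is constant, we have $\nabla h(x_{j+1})=\nabla h(x_j)-\gamma G_j$.
Hence $x_{j+1}=P_{x_j}(-\gamma G_j)$.
By \eqref{eq:sep},
\begin{equation}\label{eq:data}
\norm{G_j-G_{j'}}\le C(r_j+r_{j'})\min\{1,\hat\gamma|j-j'|\}\le C'\norm{x_j-x_{j'}}.
\end{equation}

For MD, prescribe $g(x_j)=G_j$.
For MP and OMD, put $G_0=G_1$ and $z_j=P_{x_j}(-\gamma G_{j-1})$, and prescribe
\[
g(x_1)=G_0,\qquad g(z_j)=g(x_{j+1})=G_j .
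\]
By induction, any field with these values generates the iterates $x_j$, with leading states $z_j$ for MP and OMD.

In the latter case, $\norm{z_j-x_{j+1}}\le\gamma\norm{G_j-G_{j-1}}\le C\gamma\hat\gamma r_j$.
So the largest coordinate $\zeta_j$ of these two points tends to $0$ as $T\to\infty$, uniformly in $j$.
On the segment between them, $h$ is $\zeta_j^{-2\beta}$-strongly convex.
The optimality conditions then improve the bound to $\zeta_j^{2\beta}\gamma\norm{G_j-G_{j-1}}=o(\hat\gamma r_j)$, which is negligible compared with the separation in \eqref{eq:sep}.

Thus, for all three methods and large $T$, the prescribed values are Lipschitz on the finite set $\mathcal S$ where they are given, with a constant independent of $T$ and $\gamma$.
They also satisfy \eqref{eq:margin} with $\epsilon_0/2$ in place of $\epsilon_0$, because the discretization errors are $O(\hat\gamma r_j)$.

\para{Step 4: Extension}
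By Kirszbraun's theorem, the prescribed values extend to a map $\tilde g$ on $\R^n$ with the same Lipschitz constant.
For a small constant $\epsilon_1$, put
\[
\omega(x)=\Big[1-\frac{\operatorname{dist}(x,\mathcal S)}{\epsilon_1\norm{x-\sol}}\Big]_+,\qquad g(x)=\omega(x)\tilde g(x)+(1-\omega(x))(x-\sol),
\]
with $\omega(\sol)=0$.
Then $g(\sol)=0$, and $g=\tilde g$ on $\mathcal S$.
Where $\omega>0$, the margin in \eqref{eq:margin} shows that $\tilde g(x)$ satisfies both inequalities of Assumption~\ref{asm:cond} with $\gs=0$.
So does $x-\sol$, and by convexity so does $g(x)$.
On the same set, $\norm{\nabla\omega}\le C/\norm{x-\sol}$ a.e.\ and $\norm{\tilde g(x)-(x-\sol)}\le2\norm{x-\sol}$.
Hence $g$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $T$ and $\gamma$.

\para{Step 5: Conclusion}
The last index $j$ on the path satisfies $j\asymp T/\hat\gamma=T^{1+o(1)}$, and
\[
r_j^2\ge cN^{-2}T^{-\rho'}=j^{-\rho'-o(1)} .
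\]
In cases (i) and (ii), all coordinates of $X(0)$ equal $1$, so $n=N=O(\log j)$ and $x_1$ is uniform.
Use (ii) if $1/2\le\beta<\kappa/(\kappa+1)$, where $b>1/\kappa$, and use (i) otherwise.
Then $\rho'\to\rho(\beta,\kappa)$ as $(\kappa_0,s_1,s_2)\to(\kappa,1/\kappa,2/(\kappa+1))$.
In case (iii), $\rho'\to\rho_0$, and $D(\sol,x_1)\le\log(2TN)=O(\log j)$.

For the spectraplex, apply $g$ to the diagonal of a matrix and the identity map to its off-diagonal part.
Both assumptions are preserved, and the iterates remain diagonal.
\end{proof}

\section{Concluding remarks}

The Legendre exponent governs the asymptotic decay of the divergence on a fixed instance.
The worst-case distance to the solution depends also on the condition number, and the two combine as in \eqref{eq:rho}.
In particular, the entropy needs $\epsilon^{-(\kappa+1)^2/(\kappa+3)}$ iterations to guarantee distance $\epsilon$, up to an arbitrarily small error in the exponent, whereas every non-steep power regularizer needs only $O(\epsilon^{-2})$.

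The exactness of \eqref{eq:rho} refers to the class defined by Assumptions~\ref{asm:reg} and~\ref{asm:cond}.
Our upper bounds cover strongly monotone fields and fields whose global Lipschitz constant is $L$.
However, our hard instances need not be monotone, and their global Lipschitz constant, although independent of the horizon, may exceed $L$.
We have not determined the optimal exponents for those smaller classes, for non-Euclidean norms, or for step-sizes that are not small.

\appendix

\section{An auxiliary result}\label{app:aux}

\begin{lemma}\label{lem:clock}
There are absolute constants $c,C>0$ such that, for $T\ge2$ and $d\ge C\log T$, some smooth curve $\phi$ in the unit sphere of $\R^{2d}$ has the following properties.
The entries of $\phi$, $\dot\phi$ and $\ddot\phi$ are at most $4/\sqrt d$ in absolute value.
For all $t,t'\in[0,T]$ and $r,r'\ge0$,
\[
\norm{r\phi(t)-r'\phi(t')}\ge c\,(r+r')\min\{1,|t-t'|\}.
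\]
\end{lemma}

\begin{proof}
Let $\phi(t)=d^{-1/2}(\cos\omega_it,\sin\omega_it)_{i\le d}$, with $\omega_i$ independent and uniform on $[1,2]$.
Then $\ip{\phi(t)}{\phi(t+y)}=\frac1d\sum_i\cos\omega_iy$.
For $|y|\le1$, this is at most $\cos y\le1-y^2/3$.
For $|y|\ge1$, its expectation is at most $2\sin(1/2)<0.96$.
It is $2$-Lipschitz in $y$, so Hoeffding's inequality on a grid of mesh $0.01$ shows that, with positive probability, it is at most $0.99$ for all $1\le|y|\le T$.
Now use $\norm{r\phi(t)-r'\phi(t')}^2=(r-r')^2+2rr'(1-\ip{\phi(t)}{\phi(t')})$.
\end{proof}

\section{An omitted calculation}\label{app:calc}

We verify \eqref{eq:gain} for the pair $(\bar\chi,\bar\varphi)$ of type 3.
Write $k=\kappa_0+1$, $s=s_2$, $z=\xi/\kappa_0$ and $y(z)=(1+kz)e^{-z}$, so that $y+y'=ke^{-z}$.
Then
\[
\kappa_0^2\,(q^2\bar\chi^2-\bar\varphi^2)=2k\,yy'-(y+y')^2=ke^{-2z}\big[k-2+2k(k-2)z-2k^2z^2\big].
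\]
Since $\int_0^\infty z^{j-s}e^{-2z}dz=2^{s-j-1}\Gamma(j+1-s)$, the integral \eqref{eq:gain} is a positive multiple of
\[
k-2+k(k-2)(1-s)-\tfrac12k^2(1-s)(2-s)=\tfrac12(ks-2)(k+2-ks).
\]
This is positive for $2/k<s<1$.

\end{document}
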